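\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bn}{\mathbf n}
\newcommand{\bv}{\mathbf v}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Random matrices with macroscopic and mesoscopic gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eigenvalue fluctuations in $\beta$--ensembles with spectral gaps are determined on the scale of the gaps, for every $\beta>0$. The potential may depend on the dimension $N$, and the number of levels on that scale may diverge arbitrarily slowly. It is assumed that a finite, nonzero number of strictly forbidden gaps survives on that scale, that the rescaled Dyson density converges locally in $C^{1,\alpha}$ to a positive limit on the bands off a set of zero capacity, and that crude polynomial bounds hold elsewhere. Centered linear statistics of compactly supported Lipschitz functions are shown to be asymptotically the sum of a Gaussian variable and an independent lattice Gaussian one. For an even potential with two bounded bands this gives an explicit parity--dependent correlator, which reduces at $\beta=2$ to that of Kanzieper and Freilikher. For one gap in an unbounded spectrum it gives the correlator they conjectured. The latter Gaussian law holds at a generic closing gap of half--width $a$ in an even polynomial model if and only if $Na^3\to\infty$. It also holds for the Sine$_\beta$ process conditioned on a long empty interval.
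\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of an invariant random matrix form a gas with logarithmic repulsion, described by the density
\begin{equation}
P(\{x\})=\mathcal Z_N^{-1}\prod_{i<j}|x_i-x_j|^\beta\prod_{k=1}^N e^{-\beta V_N(x_k)} .
\label{model}
\end{equation}
The values $\beta=1,2,4$ correspond to the classical symmetry classes, but we allow any $\beta>0$. When the potential $V_N$ has several wells, the levels gather in bands separated by gaps. Smooth linear statistics then fluctuate for two reasons: levels move inside the bands, and an integer number of levels may pass from one band to another.

With a single band only the first mechanism operates. It produces the universal correlator of Ref.~\cite{BZ} and Johansson's central limit theorem \cite{J}. Two bands were studied in Refs.~\cite{AA,Deo}. Kanzieper and Freilikher \cite{KF} found that for $\beta=2$ and an even polynomial potential, the smoothed density--density correlator depends only on the band edges and on $(-1)^N$. Sending the outer edges to infinity in their formula, they obtained a parity--independent expression. On the strength of logarithmic level repulsion, they conjectured that it describes chaotic spectra around a gap.

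The macroscopic problem has since been studied in depth. Bonnet, David and Eynard \cite{BDE} traced the parity effect to the integrality of the band populations. For $\beta=2$, rigorous results rest on the asymptotics of orthogonal polynomials \cite{DKMVZ,Pastur}. For general $\beta$, Shcherbina \cite{S} and Borot and Guionnet \cite{BG} proved that the fluctuations are Gaussian plus lattice Gaussian when the potential is analytic and off--critical. Bekerman, Lebl\'e and Serfaty \cite{BLS} admit finitely smooth and critical potentials, but only test functions subject to linear constraints, which remove the lattice part. In all these works the gaps have a fixed size.

The conjectured correlator concerns a different regime, in which the gap is much narrower than the bands but much wider than the level spacing. The mesoscopic central limit theorems of Refs.~\cite{BL,Peilen} hold inside a band, while the double scaling limit of Ref.~\cite{BI} describes a microscopic gap. For $\beta=2$, Charlier \cite{Ch} analyzed the counting function of the sine process conditioned on a large gap. For general $\beta$, Liu and Zhang \cite[Sec.~1.2]{LZ} list the central limit theorem on the scale of such a gap as an open problem. Riabov \cite{R} found a different kernel at a narrow gap of Wigner--type matrices, so the conjecture needs a restriction on the ensemble. We consider it within the class (\ref{model}).

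The purpose of this paper is to prove one limit theorem that covers macroscopic and mesoscopic gaps, for every $\beta$ and without analyticity or off--criticality of the density. Its hypotheses, (H1)--(H3) of Sec.~\ref{s:general}, involve only the solution of the equilibrium problem, and they require at least one gap to be visible on the chosen scale. Section \ref{s:map} treats fixed band populations, and Sec.~\ref{s:add} finds the cost of changing them. The theorem follows in Sec.~\ref{s:thm}. Section \ref{s:corr} derives both correlators of Ref.~\cite{KF} for all $\beta$ and checks the hypotheses in examples. In particular, it solves the problem of Ref.~\cite{LZ} in the case of an empty interval in the bulk.

\section{General relations}
\label{s:general}

We write $L=\sum_i\delta_{x_i}$, $\sigma(f)=\int f\,d\sigma$, $U^\sigma(z)=\int\log|z-y|\,\sigma(dy)$ and $\jp z=2+|z|$. Positive constants $c,C$ do not depend on $N$. The potential may take the value $+\infty$, and (\ref{model}) is supposed to be normalizable. The Dyson (equilibrium) measure $\nu_N$ is a compactly supported positive measure of mass $N$ such that, after a constant is added to $V_N$,
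\[
V_N=U^{\nu_N}+\zeta_N,\qquad \zeta_N\ge0,\qquad \zeta_N=0\ \text{ on }\supp\nu_N .
\]

Energy is measured in units in which the gaps of interest have width of order one. Most levels may then escape to infinity, so we work on the circle $\hat\R=\R\cup\{\infty\}$. Let $\Sigma\ne\hat\R$ be a union of $q\ge1$ disjoint, closed, nondegenerate arcs $\Sigma_j$. Let $O\subset\Sigma$ be an open subset of $\R$ such that $\Sigma\setminus O$ has zero logarithmic capacity; for instance, $\Sigma\setminus O$ may be finite. We assume that for some sequence $M=M_N\to\infty$ the following holds.

\begin{itemize}
\item[(H1)] On each compact interval in $O$, $\nu_N$ has for large $N$ a density $M\rho_N$, and $\rho_N\to\rho>0$ in $C^{1,\alpha}$ for some $\alpha\in(0,1)$.
\item[(H2)] For each compact $K\subset\hat\R\setminus\Sigma$ there is $c>0$ such that $\zeta_N(x)\ge cM\log\jp x$ on $K\cap\R$ for large $N$.
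\item[(H3)] There is $A\ge1$ such that, for large $N$, $\nu_N([x-t,x+t])\le(M\jp x)^At^{1/A}$ for all $x\in\R$ and $0<t\le1$. Moreover, each $x\in\supp\nu_N$ is an end point of an interval of length $(M\jp x)^{-A}$ on which $\zeta_N\le1$.
\end{itemize}
No relation between $M$ and $N$ is imposed. Near $\Sigma\setminus O$, which contains the edges, only (H3) is required.

The answer will be expressed through three electrostatic quantities. For a Lipschitz function $f$ on $\Sigma$, let $\hat f$ be its bounded harmonic extension to the complement of $\Sigma$ in the Riemann sphere. Identify $\bc\in\R^q$ with the function equal to $c_j$ on $\Sigma_j$, and put
\begin{equation}
\cD(f)=\frac1{2\pi}\int|\nabla\hat f|^2,\qquad
\cD_0(f)=\min_{\bc}\cD(f-\bc),\qquad
\cI(\bv)=\max_{\bc}\{2\bc\cdot\bv-\cD(\bc)\}.
\label{forms}
\end{equation}
The form $\cI$ is defined and positive definite on neutral vectors, those with $\sum v_j=0$. The minimizer $\bc(f)$ in $\cD_0$ is unique up to a multiple of $(1,\dots,1)$. These quantities are invariant under M\"obius maps. We use the same letters for the associated bilinear forms.

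\subsection{Reduction to a bounded spectrum}

Let $\|\cdot\|$ be the norm on signed measures dual to $C^2(\hat\R)$. The following estimate is proved in Appendix \ref{a:rig}.

\begin{lemma}\label{l:rig}
Assume (H3), and that $\nu_N\ge cM\,dx$ on a fixed interval. For large $N$ there is a random variable $\Lambda\ge1$ with $\E e^\Lambda\le M^C$ such that
\[
\|L-\nu_N\|\le C\Lambda,\qquad \zeta_N(x_j)\le C(\Lambda+\log\jp{x_j})\quad\text{for all }j .
\]
\end{lemma}

By (H2) we can choose $\epsilon_N\to0$ so that $\zeta_N\ge M^{2/3}\log\jp x$ outside the $\epsilon_N$--neighborhood of $\Sigma$ in $\hat\R$. This neighborhood contains $\supp\nu_N$. By Lemma \ref{l:rig}, the event $\mathcal G$ that it contains all levels satisfies
\begin{equation}
P(\mathcal G^c)\le e^{-\sqrt M}.
\label{good}
\end{equation}

Fix disjoint closed arcs $B_j\neq\hat\R$ containing the $\Sigma_j$ in their interiors, and a real point $p$ outside them. Condition on $\mathcal G$ and substitute $x=p-1/y$. Since $|x-x'|=|y-y'|/|yy'|$, the new variables form an ensemble of the same kind, with one--level weight
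\begin{equation}
w(y)=|y|^{\beta-2}\exp\{-\beta U^{\nu}(y)-\beta\zeta_N(p-1/y)\}
\label{weight}
\end{equation}
on a shrinking neighborhood of the image of $\Sigma$. Here $\nu$ is the image of $\nu_N$, and $w$ is integrable because (\ref{model}) is normalizable. We keep the old names for the transformed objects. Thus, until Sec.~\ref{s:thm}, $B_1<\dots<B_q$ are intervals inside some $(-R,R)$.

In this picture we use the following classical facts. For smooth $f$, the distribution $\sigma_f=-\frac1{2\pi}\nabla^2\widehat{(f-\bc(f))}$ is a signed measure on $\Sigma$ with at most inverse square root singularities. It satisfies $\sigma_f(g)=\cD_0(f,g)$, it has zero mass on each band, and $U^{\sigma_f}+f$ is constant on each band. For $\bv\in\R^q$, let $\omega_\bv$ be the signed measure with mass $v_j$ on $\Sigma_j$ whose potential is constant on each band, and put $\cI(\bv,\bv')=-\omega_{\bv'}(U^{\omega_\bv})$. For neutral $\bv$, Green's formula shows that this agrees with (\ref{forms}) and that $\omega_\bv(f)=\bc(f)\cdot\bv$. Finally, $\mu_J$ denotes the arcsine law of an interval $J$. Its potential equals $\log(|J|/4)$ on $J$ and is larger elsewhere.

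\subsection{Interlacing}

Let $w\ge0$ be any integrable weight on $\bigcup B_j$ with positive integral over each $B_j$. For a vector $\bn$ of positive integers with sum $n$, let $Z_\bn[w]$ be the integral of $\prod_{i<j}(x_j-x_i)^\beta\prod w(x_i)$ over the configurations $x_1<\dots<x_n$ with $n_j$ points in $B_j$. Let $P_\bn[w]$ be the corresponding law, and let $h(t)=\#\{i:x_i\le t\}$. For one interval, set $\lambda_n[w]=\log(Z_{n+1}[w]/Z_n[w])$.

\begin{lemma}\label{l:int}
For Lipschitz $f$ on $[-R,R]$, and integer $\bv$ such that $\bn+\bv$ has positive entries,
\begin{gather}
|\E_{\bn+\bv,we^f}\,h(t)-\E_{\bn,w}\,h(t)|\le |\bv|_1+1+2R\|f'\|_\infty/\beta,\label{resp}\\
\log\E_{\bn,w}\,e^{L(f)-\E L(f)}\le\|f'\|_1\,(1+2R\|f'\|_\infty/\beta).\label{subg}
\end{gather}
For one interval and nondecreasing $\theta$ with $0\le\theta\le1$ and $\int w\theta>0$,
\begin{equation}
\lambda_n[w\theta]\le\lambda_n[w].\label{mono}
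\end{equation}
\end{lemma}

\begin{proof}
We use the Holley--Preston inequality \cite{KR}. It states that if probability densities on $\R^n$ obey $p(x\wedge y)p'(x\vee y)\ge p(x)p'(y)$, then every bounded nondecreasing function has at least as large a mean under $p'$ as under $p$. We write this as $p\preceq p'$. A comparison of the kind derived next, for one interval, appears in Ref.~\cite[Lemma 2.3.2]{LZ}.

Each factor $x_j-x_i$ obeys the required inequality. Indeed, when $x_i\le y_i$ and $x_j\ge y_j$,
\[
(y_j-x_i)(x_j-y_i)-(x_j-x_i)(y_j-y_i)=(y_i-x_i)(x_j-y_j)\ge0,
\]
and the other cases are symmetric or trivial. Hence $P_\bn[w]\preceq P_{\bn'}[w\theta]$ whenever $\theta\ge0$ is nondecreasing and $\bn'$ is obtained from $\bn$ by moving points to bands further right.

Let $|f'|\le\beta/2R$. Given its lowest point $z$, the other points of $P_{\bn+\be_j}[w]$ have law $P_{\bn+\be_j-\be_1}[w(\cdot-z)_+^\beta]$. The function $(\cdot-z)_+^\beta e^{-f}$ is nondecreasing. Arguing in the same way with the highest point, we get
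\begin{equation}
\text{lowest $n$ points of }P_{\bn+\be_j}[w]\ \preceq\ P_\bn[we^f]\ \preceq\ \text{highest $n$ points of }P_{\bn+\be_j}[w].
\label{inter}
\end{equation}
Thus $0\le\E_{\bn+\be_j,w}h-\E_{\bn,we^f}h\le1$, and in particular $|\E_{\bn,we^f}h-\E_{\bn,w}h|\le1$. Splitting a general $f$ into equal small parts gives (\ref{resp}).

The left side of (\ref{subg}) equals $-\int_0^1ds\int f'\,(\E_{\bn,we^{sf}}h-\E_{\bn,w}h)\,dt$, so (\ref{subg}) follows. Finally, (\ref{inter}) with $f=0$ gives $\E_{n+1}\prod_{i\le n+1}\theta(x_i)\le\E_{n+1}\prod_{i\le n}\theta(x_i)\le\E_n\prod_{i\le n}\theta(x_i)$, which is (\ref{mono}).
\end{proof}

By (\ref{subg}), $\operatorname{Var}L(f)\le C\|f'\|_\infty^2$. Expanding a $C^2$ function in a Fourier series and using the Cauchy--Schwarz inequality, we obtain, for every weight,
\begin{equation}
\E\|L-\E L\|^2\le C\sum_{k\ge1}k^{-4}k^2\le C .
\label{norm}
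\end{equation}

\section{Mapping the loop equation onto a boundary value problem}
\label{s:map}

We need a class of ensembles that is preserved when some levels are frozen. A sequence $P_\bn[w]$, with $\bn$ and $w$ depending on $N$, is called \emph{admissible} for $(\Sigma,O)$ if $w$ vanishes outside an $o(1)$--neighborhood of $\Sigma$ and there are \emph{signed} measures $\nu$ on $[-R,R]$ such that:
\begin{itemize}
\item[(a)] $\nu$ satisfies (H1);
\item[(b)] on each compact interval in $O$, the derivatives of $g_N=\log w+\beta U^\nu$ are, for large $N$, uniformly bounded and equicontinuous;
\item[(c)] $\|\E L-\nu\|=o(M)$.
\end{itemize}
Then $L/M\to\rho$ vaguely on $O$, in mean and in probability. By (\ref{resp}), admissibility survives a bounded change of $\bn$, and multiplication of $w$ by $e^g$ with $g$ bounded in $C^2$.

Let $p$ be the joint density and let $\psi\in C_c^\infty(O)$. The loop equation \cite{J} says that $\cW_\psi(L)=\sum_i[\psi'(x_i)+\psi(x_i)\partial_i\log p]$ has mean zero. Put $\xi=L-\nu$ and $\cH u(x)=\mathrm{p.v.}\int u(y)\,dy/(x-y)$. Direct expansion gives
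\begin{equation}
\cW_\psi(L)=L\big((1-\tfrac\beta2)\psi'+\psi g_N'\big)-\beta M\,\xi(\cH[\rho_N\psi])
+\frac\beta2\iint\frac{\psi(x)-\psi(y)}{x-y}\,\xi(dx)\xi(dy).
\label{loop}
\end{equation}
Let $L'$ be another random configuration with $\|\E L'-\E L\|=O(1)$ and $\E\|L'-\E L'\|^2=O(1)$. Then
\begin{equation}
M^{-1}\E\,\cW_\psi(L')=-\beta\,(\E L'-\E L)(\cH[\rho_N\psi])+o(1).
\label{lin}
\end{equation}
To see this, subtract $\E\cW_\psi(L)=0$. The first term of (\ref{loop}) contributes $o(M)$, because $\E L/M$ and $\E L'/M$ have the same vague limit and the test functions form a precompact family. The last term is a bounded quadratic form for $\|\cdot\|$. By (\ref{norm}), its mean is its value at $\E\xi$ up to $O(1)$. By (c), that value changes by $o(M)$.

\begin{proposition}\label{p:resp}
For an admissible sequence, fixed $\bv\in\mathbb Z^q$, smooth $f$ and Lipschitz $F$,
\[
\E_{\bn+\bv,we^f}L(F)-\E_{\bn,w}L(F)\longrightarrow\omega_\bv(F)+\beta^{-1}\cD_0(f,F).
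\]
\end{proposition}

\begin{proof}
The functions $r_N=\E_{\bn+\bv,we^f}h-\E_{\bn,w}h$ are uniformly bounded by (\ref{resp}). Let $r$ be a weak--$*$ limit point in $L^\infty(\R)$. Off $\Sigma$, $r$ equals the sum of the $v_j$ over the bands to the left.

Take $L'$ with law $P_{\bn+\bv}[we^f]$. Its own loop equation gives $\E\cW_\psi(L')=-\E L'(\psi f')$. By (H1), $(\cH[\rho_N\psi])'$ converges uniformly and in $L^1(\R)$. So (\ref{lin}) yields
\begin{equation}
-\beta\int r\,(\cH u)'\,dx=\int uf'\,dx
\label{bvp}
\end{equation}
for $u=\rho\psi$, and by approximation for all $u\in C_c^\infty(O)$.

Since $\cH u=U^{u'}$, the distribution function of $\omega_\bv+\sigma_f/\beta$ also solves (\ref{bvp}), with the same values off $\Sigma$. Let $r_0$ be the difference of the two solutions, and extend it to both half--planes by the Poisson integral. The operator $u\mapsto(\cH u)'$ is $\pi(-d^2/dx^2)^{1/2}$. The homogeneous form of (\ref{bvp}) therefore says that the extension is weakly harmonic, hence harmonic, across $O$. It is bounded and tends to zero at the points of $\R\setminus\Sigma$ and at infinity. The remaining boundary points form a set of zero capacity, so the extended maximum principle \cite{Ran} gives $r_0=0$. Integration by parts finishes the proof.
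\end{proof}

Integrate Proposition \ref{p:resp} along the weights $we^{sf}$, $0\le s\le1$, using (\ref{resp}) for domination. For smooth $f$ this gives
\begin{equation}
\log\E_{\bn+\bv}\exp\{L(f)-\E_\bn L(f)\}\longrightarrow\omega_\bv(f)+\frac{\cD_0(f)}{2\beta}.
\label{laplace}
\end{equation}
For one band, $\lambda_n[we^g]-\lambda_n[w]=\int_0^1(\E_{n+1,we^{sg}}-\E_{n,we^{sg}})L(g)\,ds$. This is always at most $C\|g\|_{C^1}$ in modulus. Applying Proposition \ref{p:resp} to $we^{sg}$, we find
\begin{equation}
\lambda_n[we^g]-\lambda_n[w]=\mu_\Sigma(g)+o(1).
\label{tilt}
\end{equation}
The error is uniform over bounded subsets of $C^2$, since these are precompact in $C^1$.

\section{Adding eigenvalues to the bands}
\label{s:add}

In Refs.~\cite{S,BG} the law of the populations is read off an expansion of the free energy to order one. No such expansion is available under our hypotheses, so we compute its second differences directly.

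\subsection{Single--band phase}

\begin{proposition}\label{p:one}
For an admissible sequence with $\Sigma=[a,b]$,
\[
\frac{Z_{n+1}[w]\,Z_{n-1}[w]}{Z_n[w]^2}\longrightarrow\Big(\frac{b-a}4\Big)^\beta .
\]
\end{proposition}

For $\beta=2$ the ratio is the square of a recurrence coefficient of the orthogonal polynomials, the quantity on which Ref.~\cite{KF} is built.

\begin{proof}
Let $\epsilon>0$ and $g(s)=\beta\log(s-a+\epsilon)$. For large $N$ and $z\in\supp w$, the function $\theta_z=(\cdot-z)_+^\beta e^{-g}$ is nondecreasing and at most one. Integrating over the lowest point and using (\ref{mono}),
\[
Z_{n+1}[w]=\int w(z)Z_n[we^g\theta_z]\,dz\le e^{\lambda_{n-1}[we^g]}\int w(z)Z_{n-1}[we^g\theta_z]\,dz=e^{\lambda_{n-1}[we^g]}Z_n[w].
\]
By (\ref{tilt}), $\limsup(\lambda_n[w]-\lambda_{n-1}[w])\le\mu_\Sigma(g)$. This tends to $\beta\log[(b-a)/4]$ as $\epsilon\to0$. The matching lower bound is proved in Appendix \ref{a:low}.
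\end{proof}

\subsection{Multi--band phase}

\begin{proposition}\label{p:many}
For an admissible sequence there are vectors $\mathbf b_N$ such that, for each fixed $\bv\in\mathbb Z^q$,
\[
\log(Z_{\bn+\bv}/Z_\bn)=\mathbf b_N\cdot\bv-\tfrac\beta2\,\cI(\bv,\bv)+o(1).
\]
\end{proposition}

\begin{proof}
Fix $j$. As in Ref.~\cite{S}, we regard the other bands as an external field. Let $L^o$ be the part of $L$ outside $B_j$, and let $\bar\sigma=\E_\bn L^o$. On $B_j$ define the deterministic weight $\tilde w=we^{\beta U^{\bar\sigma}}$ and the random function $g=\beta U^{L^o-\bar\sigma}$. Given $L^o$, the levels in $B_j$ have weight $\tilde we^g$. Hence
\begin{equation}
Z_{\bn+\bv+\be_j}/Z_{\bn+\bv}=\E_{\bn+\bv}\exp\lambda_{n_j+v_j}[\tilde we^g].
\label{cond}
\end{equation}

By (\ref{resp}) and (\ref{subg}), every exponential moment of $|g^{(l)}(s)|$, $l\le3$, is bounded under $P_{\bn+\bv}$, uniformly in $N$ and $s\in B_j$. Since $\|g\|_{C^2}\le C\sum_{l\le3}\int_{B_j}|g^{(l)}|$, Jensen's inequality gives the same for $\|g\|_{C^2}$. By (\ref{resp}), the mean of $L$ under $P_{n_j}[\tilde w]$ is then within $O(1)$ of $\E_\bn L-\bar\sigma$ in the norm $\|\cdot\|$. So $P_{n_j}[\tilde w]$ is admissible for the band $\Sigma_j$, with signed measure $\nu-\bar\sigma$.

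Insert (\ref{tilt}) into (\ref{cond}). The exponential moments justify passing to the limit under the expectation, and
\[
\log(Z_{\bn+\bv+\be_j}/Z_{\bn+\bv})=\lambda_{n_j+v_j}[\tilde w]+\log\E_{\bn+\bv}\,e^{\beta[L(f_j)-\E_\bn L(f_j)]}+o(1).
\]
Here $f_j=0$ on $B_j$ and $f_j=U^{\mu_{\Sigma_j}}$ on the other intervals. Subtract the same formula at $\bv=0$. By Proposition \ref{p:one} and (\ref{laplace}), the difference tends to
\[
\beta v_j\log(|\Sigma_j|/4)+\beta\omega_\bv(f_j)=\beta\omega_\bv(U^{\mu_{\Sigma_j}})=\beta\mu_{\Sigma_j}(U^{\omega_\bv})=-\beta\,\cI(\bv,\be_j).
\]
The last step uses that $U^{\omega_\bv}$ is constant on each band. Thus the increment of $\log Z_{\bn+\bv}+\frac\beta2\cI(\bv,\bv)$ in each direction $\be_j$ is independent of $\bv$, up to $o(1)$.
\end{proof}

\section{Eigenvalue fluctuations on the scale of the gaps}
\label{s:thm}

We return to the ensemble (\ref{model}). Now $n_j=L(B_j)$ is the random population of the $j$th band.

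\begin{theorem}
Let $\beta>0$ and assume (H1)--(H3). There are vectors $\tau_N\in\R^q$, with sum $N$ and $\tau_{N,j}=\nu_N(B_j)+O(\log M)$, having the following property. Along any subsequence on which $\tau_N\to\tau$ modulo $\mathbb Z^q$, and for every compactly supported Lipschitz function $f$,
\begin{equation}
\big(\bn-\tau_N,\ L(f)-\E L(f)\big)\longrightarrow\big(\eta,\ G_f+\bc(f)\cdot(\eta-\E\eta)\big)
\label{main}
\end{equation}
in law and with all moments. Here $G_f$ is a centered Gaussian variable of variance $\cD_0(f)/\beta$. The vector $\eta$ is independent of $G_f$, and has weights proportional to $e^{-\beta\cI(\eta)/2}$ on the set $\{\eta:\ \eta+\tau\in\mathbb Z^q,\ \sum\eta_j=0\}$. For $q=1$ one has $\eta=0$, and the whole sequence converges.
\end{theorem}

\begin{proof}
First condition on $\mathcal G$ and pass to the weight (\ref{weight}). Apply (\ref{subg}) with a single interval containing all the bands. It shows that $L(f)-\E L(f)$ and $\bn-\E\bn$ have bounded exponential moments of every order. So a most probable population vector $\bn^0$ has probability at least $c$, and $\bn-\bn^0$ is tight. Lemma \ref{l:rig} gives $\E_{\bn^0}\|L-\nu\|=O(\log M)$. Therefore $P_{\bn^0}[w]$ is admissible and $n^0_j=\nu_N(B_j)+O(\log M)$.

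Completing the square in Proposition \ref{p:many}, we obtain neutral vectors $t_N$ such that, for neutral integer $\bv$,
\[
\frac{P(\bn=\bn^0+\bv)}{P(\bn=\bn^0)}=\exp\Big\{-\frac\beta2\big[\cI(\bv-t_N)-\cI(t_N)\big]+o(1)\Big\}.
\]
The left side is at most one for both $\bv$ and $-\bv$, so $t_N$ is bounded. Put $\tau_N=\bn^0+t_N$. By tightness, $\bn-\tau_N\to\eta$ in law.

Condition on $\bn=\bn^0+\bv$. For smooth $f$, (\ref{laplace}) shows that $L(f)-\E_{\bn^0}L(f)$ tends in law to $G_f+\bc(f)\cdot\bv$. A Lipschitz $f$ has smooth approximations $f_l$ with $\|f_l'\|_\infty\le C$ and $\|f'-f_l'\|_1\to0$. By (\ref{resp}) and (\ref{subg}), the resulting error is small uniformly in $N$. Also $\cD(f-f_l)\to0$, so the same limit holds for $f$. The exponential moments allow us to center at the mean, and give (\ref{main}) with all moments.

It remains to remove the conditioning on $\mathcal G$. By Lemma \ref{l:rig} and (H3), both $|L(f)|$ and $|n_j-\nu_N(B_j)|$ are at most $C(M^A+\Lambda)$. By (\ref{good}), the event $\mathcal G^c$ changes each moment by at most $M^Ce^{-\sqrt M/2}$.
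\end{proof}

\section{Smoothed density--density correlators}
\label{s:corr}

The smoothed correlator is the kernel $\mathcal C$ for which $\operatorname{Cov}(L(f),L(g))\to\iint_{\Sigma^2}f(x)g(y)\,\mathcal C(x,y)\,dx\,dy$ whenever the test functions $f$ and $g$ have disjoint supports.

\subsection{Bounded spectrum}

Let $\Sigma=[-b,-a]\cup[a,b]$ and $Q(x)=(b^2-x^2)(x^2-a^2)$. Let $\mathsf K$ be the complete elliptic integral of the first kind with modulus $k=a/b$. Let $\mathsf K'$ and $\mathsf E'$ be those of the first and second kind with the complementary modulus.

\begin{corollary}\label{c:two}
Assume (H1)--(H3) with this $\Sigma$, and let $V_N$ be even. Then the theorem holds with $\tau_N=(N/2,N/2)$. Along even and along odd $N$,
\begin{gather}
\mathcal C(x,y)=-\frac{\sgn(xy)}{\beta\pi^2\sqrt{Q(x)Q(y)}}\left[\frac{(xy-a^2)(b^2-xy)}{(x-y)^2}+\Gamma_N\right],\label{two}\\
\Gamma_N=b^2\frac{\mathsf E'}{\mathsf K'}-\frac{\beta\pi^2b^2}{\mathsf K'^2}\,
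\frac{\sum_{m\in\mathbb Z+N/2}m^2\mathsf q^{m^2}}{\sum_{m\in\mathbb Z+N/2}\mathsf q^{m^2}},\qquad \mathsf q=e^{-\pi\beta\mathsf K/\mathsf K'}.\label{gamma}
\end{gather}
For every $\beta$, $\Gamma_N$ is strictly larger for even $N$ than for odd $N$. For $\beta=2$ it equals $(-1)^Nab$, which is the formula of Ref.~\cite{KF}.
\end{corollary}

\begin{proof}
On $\mathcal G$ the law of $n_2-N/2$ is symmetric, so $\tau_{N,2}-N/2$ is bounded. Gaussian weights on $\mathbb Z$ or $\mathbb Z+\frac12$ are symmetric only when centered at zero. Hence $\tau_{N,2}-N/2\to0$. The kernel is computed in Appendix \ref{a:ker}.
\end{proof}

The hypotheses of the theorem hold with $M=N$ for a fixed potential, $V_N=Nv$, under the following conditions. The function $v$ is locally H\"older continuous and $v(x)/\log|x|\to\infty$. The Dyson measure is carried by finitely many intervals, and $\zeta_N>0$ off them. Outside a finite set, $v$ is locally $C^{2,\alpha}$ and the density is positive on the bands.

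Indeed, $U^{\nu_N}/N$ solves a Dirichlet problem in a slit domain with data $v+\mathrm{const}$. Schauder estimates give (H1). H\"older continuity of the solution gives (H3), and (H2) is immediate. The density may thus vanish to any order at the edges and at finitely many interior points.

\subsection{Unbounded spectrum}

The set $\Sigma=\{|x|\ge\Delta\}\cup\{\infty\}$ is a \emph{single} arc of $\hat\R$. The map $t=\Delta/x$ sends it onto $[-1,1]$. There $\cD$ has the classical off--diagonal kernel $-(1-tt')/[\pi^2(t-t')^2\sqrt{(1-t^2)(1-t'^2)}]$ of Ref.~\cite{BZ}. Changing variables back, we obtain from the theorem the following statement, which needs no symmetry of $V_N$.

\begin{corollary}\label{c:one}
Assume (H1)--(H3) with this $\Sigma$. Let $f$ be compactly supported and Lipschitz, and write $f(\Delta/\cos\vartheta)=\sum_{k\ge0}f_k\cos k\vartheta$. Then $L(f)-\E L(f)$ converges, in law and with all moments, to a Gaussian variable of variance $\frac1{2\beta}\sum kf_k^2$, and
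\begin{equation}
\mathcal C(x,y)=-\frac{\sgn(xy)}{\beta\pi^2(x-y)^2}\,\frac{xy-\Delta^2}{\sqrt{(x^2-\Delta^2)(y^2-\Delta^2)}} .
\label{one}
\end{equation}
\end{corollary}

At $\beta=2$ this is the expression conjectured in Ref.~\cite{KF}. We give three realizations, each with $\Delta=1$ after rescaling.

(i) \emph{A closing gap.} Let $V_N/N$ be even polynomials of fixed degree in the two--band phase. The Dyson density is then $N|x|S_N(x)\sqrt{(b_N^2-x^2)(x^2-a_N^2)}$ with a polynomial $S_N$. Suppose that $a_N\to0$, $b_N\to b>0$, and $S_N\to S$ with $S(0)>0$. An example is $V_N=\frac N2(x^2-1-a_N^2)^2$, for which $S_N=2/\pi$ and $b_N^2=2+a_N^2$.

In units of $a_N$, and with $M=Na_N^3$, the density becomes
\[
M|x|S_N(a_Nx)\sqrt{(b_N^2-a_N^2x^2)(x^2-1)} .
\]
Off the support, $|\zeta_N'|$ is $\pi$ times the modulus of the same expression. Conditions (H1)--(H3) can be read off these formulas. So Corollary \ref{c:one} holds as soon as $Na_N^3\to\infty$.

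This condition is also necessary. Suppose that $Na_N^3$ is bounded along a subsequence. Apply Lemma \ref{l:rig} in units of $d_N\to0$, where $Nd_N^3\to\infty$ arbitrarily slowly. For compactly supported $f\ge0$ it gives $\E\sum f(x_i/a_N)\le CNd_N^3$. As $d_N$ is arbitrary, this mean is bounded. The centered statistic is then bounded below and cannot have a nondegenerate Gaussian limit.

(ii) \emph{An imposed gap.} Take $V_N=Nx^2$ for $|x|\ge a_N$, and $V_N=+\infty$ otherwise. This is the Gaussian ensemble conditioned on an empty interval. Its Dyson density is
\[
\frac{2N}\pi|x|\sqrt{\frac{1+a_N^2-x^2}{x^2-a_N^2}} .
\]
If $a_N\to0$ and $M=Na_N\to\infty$, then (H1)--(H3) hold in units of $a_N$, with $\rho=2|x|/(\pi\sqrt{x^2-1})$. The edges are now hard, and the limit law is the same as in (i).

(iii) \emph{An infinite spectrum.} Condition the Sine$_\beta$ process $\{y_i\}$ on having no point in $(-T,T)$. Then $W_T=\sum f(y_i/T)$, centered at its mean, converges in law as $T\to\infty$ to the Gaussian variable of Corollary \ref{c:one}.

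To prove this, recall that the Gaussian ensemble converges at the origin to Sine$_\beta$, whose gap probabilities are positive \cite{VV}. For fixed $T$, $W_T$ is therefore the limit in law of the statistic $W_{N,T}$ of example (ii), with $Na_N$ a fixed multiple of $T$. Corollary \ref{c:one} applies along every sequence with $T\to\infty$ and $T/N\to0$. In particular, for large fixed $T$ the variance of $W_{N,T}$ stays bounded as $N\to\infty$, so that $\E W_{N,T}\to\E W_T$. Given any sequence $T\to\infty$, choosing $N$ large enough for each $T$ proves the claim.

\section{Concluding remarks}

Under (H1)--(H3), the centered fluctuations on the scale of the gaps depend only on $\beta$, on the set $\Sigma$, and on the lattice shift $\tau$. The parity effect is present for every $\beta$ when two symmetric bands are separated on the circle $\hat\R$. It disappears for one gap in an unbounded spectrum because the two bands then meet at infinity. A single point has zero capacity and does not obstruct the transfer of levels.

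The theorem has limits. It does not compute the order--one correction to the mean. In the absence of symmetry it does not give $\tau_N$ modulo $\mathbb Z^q$ in closed form. Both are known for analytic off--critical potentials \cite{S,BG}. Scales on which no gap is visible are not covered, since Lemma \ref{l:int} needs an empty arc. Finally, (\ref{one}) has been established for the log--gases considered above, and we make no claim about individual chaotic Hamiltonians.

\appendix

\section{Estimate of the electrostatic potential}
\label{a:rig}

We prove Lemma \ref{l:rig}. The idea of resampling one level to control a weighted Lagrange polynomial is taken from Ameur's work on the planar Coulomb gas \cite{Am}. We combine it with logarithmic barriers, so that the bounds involve $M$ and not $N$. Drop the index $N$ and put
\[
\phi=U^{L-\nu},\qquad \phi_j(z)=\phi(z)-\log|z-x_j|,\qquad r(x)=(M\jp x)^{-A^2}.
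\]

By (H3), $U^\nu$ is continuous. On the disc $|z-x|<r(x)$, with $x$ real, it is a harmonic function plus $O(1)$. Indeed, $\nu([x'-t,x'+t])\le C(t/r(x))^{1/A}$ for $|x'-x|\le1$, so the mass inside the disc contributes a constant plus $O(1)$. On this disc, $\phi_j$ is thus the logarithm of the modulus of a holomorphic function, up to $O(1)$. The Schwarz lemma gives, for $T\ge0$,
\begin{equation}
\phi_j\le\phi_j(x)+T\ \text{ for }|z-x|<r(x)\quad\Longrightarrow\quad
\phi_j\ge\phi_j(x)-C\ \text{ for }|z-x|\le ce^{-T}r(x).
\label{pers}
\end{equation}

Let $\sigma$ be the uniform law on the interval where $\nu\ge cM\,dx$, so that $U^\sigma=\log\jp z+O(1)$. Fix an integer $k$ with $2k>A+1$, and set $\chi(x)=(1+x^2)^{-k}$ and $D=(A^2+2k)/\beta$. The function $\phi_j-DU^\sigma$ is subharmonic off $\supp\nu$ and tends to $-\infty$ at infinity. It therefore attains its maximum $s_j$ over the plane at some $y_j\in\supp\nu$. By (\ref{pers}) at $y_j$ and the second part of (H3),
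\begin{equation}
J_j:=\int_\R e^{\beta(\phi_j-\zeta)}\chi\,dy\ \ge\ c\,r(y_j)\chi(y_j)e^{\beta\phi_j(y_j)}\ \ge\ cM^{-A^2}e^{\beta s_j}.
\label{J}
\end{equation}

With exchangeable labels, the conditional density of $x_j$ given the other levels is proportional to $e^{\beta(\phi_j-\zeta)}$. Hence the variable
\[
Y=\sum_j\frac{J_j\,e^{-\beta[\phi_j(x_j)-\zeta(x_j)]}}{\pi(1+x_j^2)}
\]
satisfies $\E Y\le\E L(\chi)$. Put $\Lambda=\log M+\log^+Y$ and $T_j=\Lambda+\log\jp{x_j}$. Each term of the sum is at most $Y$, so (\ref{J}) gives
\begin{equation}
\phi_j(x_j)-\zeta(x_j)\ge s_j-CT_j .
\label{almost}
\end{equation}
Since $\phi_j(x_j)\le s_j+DU^\sigma(x_j)$, this proves $\zeta(x_j)\le CT_j$.

Let $s=\max[\phi-(D+1)U^\sigma]$. From $|z-x_j|\le\jp z\jp{x_j}$ we get $s\le s_j+CT_j$. By (\ref{almost}), we may apply (\ref{pers}) at $x_j$ with $T=CT_j$. On a closed disc of radius $e^{-CT_j}$ about $x_j$ this gives
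\[
\phi(z)\ge s-CT_j+\log|z-x_j| .
\]
So for a suitable constant $C'$ we have $\phi+C'U^\sigma\ge s-C\Lambda$ on the boundaries of all these discs. For large $N$, $\nu\ge C'\sigma$. Then $\phi+C'U^\sigma$ is superharmonic away from the levels and tends to $+\infty$ at infinity. The minimum principle extends the bound to the complement of the discs. Altogether,
\[
|\phi(z)-s|\le C(\Lambda+\log\jp z)+\log^+(1/|\operatorname{Im}z|).
\]

A function $f$ with $\|f\|_{C^2(\hat\R)}\le1$ has a $C^2$ extension $F$ to the sphere with $|\nabla^2F|\le C\jp z^{-4}$. Therefore $(L-\nu)(f)=\frac1{2\pi}\int(\phi-s)\nabla^2F\le C\Lambda$.

Finally, take $f=\chi$ and let $m=\E L(\chi)\le N$. By (H3), $\nu(\chi)\le CM^A$. Hence $m\le CM^A+C\log(1+m)$, so that $m\le CM^A$. It follows that $\E e^\Lambda\le M(1+m)\le M^C$. \qed

\section{Lower bound for the ratio of partition functions}
\label{a:low}

We complete the proof of Proposition \ref{p:one}. Two copies of one configuration are displaced in opposite directions, by many level spacings near a point $y$. To the right of $y$ we add a level to one copy and remove a level from the other. The large displacement gives the uncontrolled short--range terms a favorable sign. Smooth displacements are a standard tool for log--gases \cite{BLS}, and the use of two opposite ones follows Pfister's proof of the Mermin--Wagner theorem \cite{Pf}.

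Write $P=P_n[w]$, with density $p$, and $\lambda_n=\lambda_n[w]$. We work along a subsequence that realizes $\liminf(\lambda_n-\lambda_{n-1})$.

\emph{Step 1: the displacement.} Let $\cE(u)=-\iint\log|x-x'|\,du(x)\,du(x')$, which is a multiple of the squared $\dot H^{1/2}$ norm. Let $u_y$ be the distribution function of $\mu_{[a,b]}-\mu_{[y,b]}$. Then
\begin{equation}
\cE(u_y)=\log\frac{b-a}{b-y},\qquad \cE(u_y-u_{y'})=\Big|\log\frac{b-y}{b-y'}\Big| .
\label{energy}
\end{equation}
Fix $y\in O$, $\epsilon\in(0,1)$ and a large number $D$. Compact sets of zero logarithmic capacity are negligible for $H^{1/2}(\R)$. In particular, $C_c^\infty(O\setminus\{y\})$ is dense among the $H^{1/2}$ functions supported in $[a,b]$ \cite{AH}. Start from any $\psi_0\in C_c^\infty(O)$ equal to $D$ near $y$, and approximate $u_y-\rho\psi_0$. Dividing the approximant by $\rho$, smoothing, and adding $\psi_0$, we find $\psi\in C_c^\infty(O)$ such that
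\[
\psi=D\ \text{ near }y,\qquad \cE(u-u_y)<\epsilon\quad\text{for }u=\rho\psi .
\]

Let $\Phi_t$ be the flow of $\psi/M$, acting on all levels, and let $\mathcal J_t$ be its Jacobian. Put $S_t=\log[p(x)/(p(\Phi_tx)\mathcal J_t(x))]$. Then $\E e^{-S_t}=1$, and $\E S_t$ is the entropy of $\Phi_tP$ relative to $P$. Equation (\ref{lin}) applies to $L'=\Phi_tL$, uniformly for $|t|\le1$. With $F_N=\cH[\rho_N\psi]$ it gives
\[
\frac d{dt}\E S_t=-\frac1M\E\,\cW_\psi(\Phi_tL)=\beta\,\E L(F_N\circ\Phi_t-F_N)+o(1)\longrightarrow\beta t\int u\,(\cH u)'=\beta t\,\cE(u).
\]
Hence
\begin{equation}
\E S_{\pm1}\to\tfrac\beta2\cE(u).
\label{entropy}
\end{equation}

\emph{Step 2: the cut.} Take $\delta>0$ so small that $\psi=D$ and $\rho\ge\rho(y)/2$ on $[y-2\delta,y+\delta]$. Let $k_0=\lfloor\E h(y-\delta)\rfloor$ and $k_1=\lfloor\E h(y)\rfloor$. For $t\in O$, squeezing the indicator of $(-\infty,t]$ between smooth functions and using (\ref{subg}) gives $h(t)-\E h(t)=o(M)$ in probability. Hence $x_{k_0}\to y-\delta$ and $x_{k_1}\to y$ in probability.

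Call $k\in(k_0,k_1]$ a record if
\begin{equation}
x_k-x_l\le2D(k-l)/M\qquad\text{for all }k_0\le l<k .
\label{record}
\end{equation}
We count records as in Riesz's rising sun lemma. The running minimum of $x_i-2Di/M$, $i\ge k_0$, decreases only at records, and by at most $2D/M$ each time. So at most $M(x_{k_1}-x_{k_0})/2D$ indices fail to be records. The upper half of $(k_0,k_1]$ contains at least $(1+o(1))M\delta\rho(y)/4$ indices. For large $N$ it therefore contains a deterministic $k$ that is a record with probability at least $1-3/(D\rho(y))$. Along a further subsequence, $x_{k-1}$ and $x_k$ converge in probability to a point $y'\in(y-\delta,y]$.

\emph{Step 3: comparison at short range.} For an increasing tuple $X$, put
\[
w_X(s)=w(s)\prod_i(s-X_i)_+^\beta,\qquad \ell(X)=\lambda_{n-k}[w_X].
\]
Conditioning on the lowest levels gives $e^{\lambda_n}=\E e^{\ell(x_1,\dots,x_k)}$ and $e^{-\lambda_{n-1}}=\E e^{-\ell(x_1,\dots,x_{k-1})}$. Changing variables, we get
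\begin{equation}
e^{\lambda_n}=\E\,e^{\ell(X^+)-S_{-1}},\qquad e^{-\lambda_{n-1}}=\E\,e^{-\ell(X^-)-S_1},
\label{rep}
\end{equation}
where $X^+=(\Phi_{-1}x_i)_{i\le k}$ and $X^-=(\Phi_1x_i)_{i\le k-1}$. Introduce the intermediate $k$--tuple
\[
Y=(\Phi_{-1}x_1,\dots,\Phi_{-1}x_{k_0},\ \Phi_1x_{k_0},\dots,\Phi_1x_{k-1}).
\]

With probability tending to one, $\Phi_{\pm1}x_i=x_i\pm D/M$ for $k_0\le i\le k$. If in addition (\ref{record}) holds, then $\sum_{i>l}X_i^+\le\sum_{i>l}Y_i$ for every $l$. By the weak majorization inequality \cite{MO}, $\sum F(X_i^+)\le\sum F(Y_i)$ for every increasing convex $F$. Take $F(x)=-\log(s-x)$ and $F(x)=1/(s-x)$, with $s>Y_k$. These two choices show that $w_Y=w_{X^+}\theta$ with $0\le\theta\le1$ and $\theta$ nondecreasing. By (\ref{mono}),
\begin{equation}
\ell(X^+)\ge\ell(Y).
\label{short}
\end{equation}

\emph{Step 4: comparison at long range.} We have $w_Y=w_{X^-}e^g$, where
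\[
\frac{g(s)}\beta=\log(s-\Phi_{-1}x_{k_0})+\sum_{i<k_0}\log\frac{s-\Phi_{-1}x_i}{s-\Phi_1x_i}
\longrightarrow\log(s-y+\delta)+2\int_a^{y-\delta}\frac{u(x)\,dx}{s-x}.
\]
The convergence holds in probability, in $C^2$ on a neighborhood of $[y',b]$.

By (c) and (\ref{norm}), $\E\|L-\nu\|=o(M)$. So there are sets of $(k-1)$--tuples $X$, of $P$--probability tending to one, on which $X_{k-1}\to y'$ and $\E[\,\|L-\nu\|\mid(x_i)_{i<k}=X]=o(M)$, both uniformly. Take any sequence of tuples from these sets. The conditional law $P_{n-k+1}[w_X]$ is admissible for the band $[y',b]$, with signed measure $\nu-\sum\delta_{X_i}$. Hence so is $P_{n-k}[w_X]$.

The relative entropy (\ref{entropy}) is bounded, so $X^-$ also lies in these sets with probability tending to one. Write $\mu'=\mu_{[y',b]}$. By (\ref{tilt}), $\ell(Y)-\ell(X^-)\to\beta\kappa$ in probability, where
\[
\kappa=U^{\mu'}(y-\delta)-2\int_a^{y-\delta}u\,(U^{\mu'})'\,dx\ \ge\ \log\frac{b-y'}4+2\cE(u,u_{y'})-C_u\sqrt\delta .
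\]
Here we used $-\int u\,(U^{\mu'})'=\cE(u,u_{y'})$. We also used that $(U^{\mu'})'$ vanishes on $(y',b)$ and has an inverse square root singularity at $y'$. By (\ref{energy}),
\begin{equation}
\kappa-\cE(u)\ge\log\frac{b-a}4-\cE(u-u_{y'})-C_u\sqrt\delta .
\label{kappa}
\end{equation}

\emph{Step 5: conclusion.} Let $\gamma=4/(D\rho(y))$, which we may suppose less than $1/e$. By (\ref{short}) and Step 4, the event $\mathcal A=\{\ell(X^+)-\ell(X^-)\ge\beta\kappa-\epsilon\}$ has probability at least $1-\gamma$ for large $N$. Put $S=(S_1+S_{-1})/2$. Applying the Cauchy--Schwarz inequality to (\ref{rep}), and then Jensen's inequality, we get
\[
\lambda_n-\lambda_{n-1}\ge\beta\kappa-\epsilon+2\log\E[1_{\mathcal A}e^{-S}]
\ge\beta\kappa-\epsilon+2\log P(\mathcal A)-\frac{2\,\E[S1_{\mathcal A}]}{P(\mathcal A)} .
\]
Since $\E e^{-S}\le1$, Jensen's inequality on $\mathcal A^c$ gives $\E[S1_{\mathcal A}]\le\E S+\gamma\log(1/\gamma)$. Now use (\ref{entropy}) and (\ref{kappa}), and let $\delta\to0$. Because $\cE(u)$ is bounded independently of $D$,
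\[
\liminf(\lambda_n-\lambda_{n-1})\ge\beta\log\frac{b-a}4-(\beta+1)\epsilon-C\gamma\log(1/\gamma).
\]
Letting $D\to\infty$ and $\epsilon\to0$ completes the proof. \qed

\section{Calculation of the two--band kernel}
\label{a:ker}

Let $s(z)=\sqrt{(z^2-a^2)(z^2-b^2)}$, with cuts on $\Sigma$ and $s\sim z^2$ at infinity. We use the integrals
\[
\int_a^b\frac{dx}{\sqrt Q}=\frac{\mathsf K'}b,\qquad \int_a^b\frac{x^2\,dx}{\sqrt Q}=b\,\mathsf E',\qquad \int_{-a}^a\frac{dx}{\sqrt{|Q|}}=\frac{2\mathsf K}b .
\]
The measure $\omega=\omega_{(-1,1)}$ has Stieltjes transform $\pi b/(\mathsf K's(z))$ and density $b\sgn(x)/(\mathsf K'\sqrt Q)$. The drop of its potential across the gap is $\cI((-1,1))=2\pi\mathsf K/\mathsf K'$. Hence $\eta=(-m,m)$, where $m\in\mathbb Z+N/2$ has weights $\mathsf q^{m^2}$. By the theorem, the limiting covariance is
\begin{equation}
\beta^{-1}\cD_0(f,g)+\E[m^2]\,\omega(f)\,\omega(g).
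\label{cov}
\end{equation}

Let $f_z(x)=1/(z-x)$ and $W(z,z')=\cD_0(f_z,f_{z'})$. As a function of $z'$, $W$ is the Stieltjes transform of $\sigma_{f_z}$. It is $O(z'^{-2})$ at infinity, and its two boundary values at $x\in\Sigma$ add up to $-2/(z-x)^2$. Together with the bound on the edge singularities, these properties determine it up to a multiple of $1/s(z')$. Thus
\[
W(z,z')=-\frac1{(z-z')^2}+\frac1{s(z)s(z')}\left[\frac{(zz'-a^2)(zz'-b^2)}{(z-z')^2}-\Gamma\right].
\]
By symmetry in $z$ and $z'$, $\Gamma$ is a constant.

As $z'\to\infty$, $z'^2W$ tends to $-1+(z^2-\Gamma)/s(z)$. This is the transform of a measure with zero mass on each band, so $\Gamma=b^2\mathsf E'/\mathsf K'$. The function $1/s$ is the transform of $\sgn(x)/(\pi\sqrt Q)$. Taking the jumps of $W$ in both variables, away from the diagonal, and inserting the result into (\ref{cov}), we obtain (\ref{two}) and (\ref{gamma}).

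Let $k_1$ be the modulus with nome $\mathsf q$, and let $\mathsf K_1,\mathsf E_1$ be its complete integrals. The classical formulas for the logarithmic derivatives of the theta constants $\vartheta_2$ and $\vartheta_3$ give
\[
\E[m^2]=\frac{\mathsf K_1\mathsf E_1}{\pi^2}\quad(N\text{ odd}),\qquad
\E[m^2]=\frac{\mathsf K_1\mathsf E_1-(1-k_1^2)\mathsf K_1^2}{\pi^2}\quad(N\text{ even}).
\]
So $\Gamma_N$ is strictly larger for even $N$. For $\beta=2$, Landen's transformation gives $k_1=(1-k)/(1+k)$, $\mathsf K_1=(1+k)\mathsf K'/2$ and $\mathsf E_1=(\mathsf E'+k\mathsf K')/(1+k)$. Then $\E[m^2]=\mathsf K'[\mathsf E'-(-1)^Nk\mathsf K']/2\pi^2$, and $\Gamma_N=(-1)^Nab$. \qed

\end{document}
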